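\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ev}{\mathsf e}
\newcommand{\od}{\mathsf o}

\begin{document}
\title{\Large\bf A short derivation of the edge correlations for the\\
orthogonal-unitary and symplectic-unitary transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameter dependent Gaussian and Laguerre ensembles of even dimension,
started from orthogonal or symplectic symmetry, have Pfaffian correlations.
Forrester, Nagao and Honner computed the soft and hard edge limits using skew
orthogonal polynomials. The four limits are proved here by one argument in
which these polynomials do not appear. It rests on the fact that the
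orthogonal and symplectic skew moment matrices are inverse to each other. The
convergence is locally uniform at distinct points, for any fixed Laguerre
exponent $a>-1$ and any finite set of scaled parameter values $t\ge0$. Three
of the limiting matrix elements in the arXiv version of the original work are
corrected.
\end{abstract}

\section{Introduction}

A Gaussian or Laguerre random matrix with orthogonal or symplectic symmetry
crosses over to unitary symmetry when its entries undergo a complex Brownian
motion \cite{Dy}. The motion of the eigenvalues is described by orthonormal
functions $\varphi_n$ and rates $\gamma_n$. For the Gaussian ensemble, on the
real line, these are
\begin{equation}\label{1.1}
w(x)=e^{-x^2},\qquad
\varphi_n=\frac{\sqrt w\,H_n}{(2^nn!\sqrt\pi)^{1/2}},\qquad
\gamma_n=n+\tfrac12 ,
\end{equation}
and for the Laguerre ensemble, on $x>0$ and with $a>-1$,
\begin{equation}\label{1.2}
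w(x)=x^ae^{-x},\qquad \varphi_n=\frac{\sqrt w\,L_n^a}{r_n},\qquad
r_n^2=\frac{\Gamma(n+a+1)}{n!},\qquad \gamma_n=2n+a+1 .
\end{equation}
Put $\Phi(\mathbf x)=\det[\varphi_{j-1}(x_k)]_{j,k=1}^N$. The ordered
eigenvalues $\lambda_k(\tau)$ form the Markov process with transition density
\begin{equation}\label{1.3}
e^{(\gamma_0+\dots+\gamma_{N-1})\tau}\,
\frac{\Phi(\mathbf y)}{\Phi(\mathbf x)}\det[g(x_j,y_k;\tau)],\qquad
g(x,y;\tau)=\sum_{n\ge0}e^{-\gamma_n\tau}\varphi_n(x)\varphi_n(y),
\end{equation}
extended by continuity to coincident $x_j$. Throughout, $N$ is even. The
initial density is proportional to
\begin{equation}\label{1.4}
\prod_{j=1}^N\sqrt{w(x_j)}\prod_{j<k}|x_k-x_j|\quad(\beta=1),\qquad
\prod_{j=1}^{N/2}w(x_j)\prod_{j<k}(x_k-x_j)^4\quad(\beta=4),
\end{equation}
where for $\beta=4$ each $x_j$ carries two eigenvalues. The distribution
function $\rho_{(m)}$ at distinct points $p_i=(x_i,\tau_i)$ is defined by
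\begin{equation}\label{1.5}
\mathbb E\prod_{i=1}^m\sum_{k=1}^N\chi_i(\lambda_k(\tau_i))
=\int\rho_{(m)}(p_1,\dots,p_m)\prod_{i=1}^m\chi_i(x_i)\,dx_i .
\end{equation}
Here the $\chi_i$ are smooth with compact support in the open domain, and
those belonging to equal parameter values have disjoint supports.

Nagao and Forrester \cite{NF} expressed $\rho_{(m)}$ as a quaternion
determinant, or equivalently a Pfaffian. For two parameter values, Forrester,
Nagao and Honner \cite{FNH} computed its limit at the hard edge of the
Laguerre ensemble and at the soft edge of the Gaussian ensemble. In each of
the four cases they start from the skew orthogonal polynomials, invert the
expansion of these in orthogonal polynomials, and find the asymptotics of the
polynomials and of their integral transforms. The limit theorems for $\beta=1$
in \cite{KNT} (soft edge) and \cite{KT} (hard edge, for a wider family of
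models) also use skew orthogonal functions; the method is reviewed in
\cite{Na}. The soft edge limits have lately reappeared in connection with
half-space Airy line ensembles \cite{EZ,HY}.

To state the result, write $x=x_0+\kappa X$ and $\tau=\eta t$, and introduce a
function $\psi$, two intervals $U_\pm$ and an operator $\Lambda$ as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccccc}
 &x_0&\kappa&\eta&\psi(X,u)&U_-&U_+&\Lambda\\ \hline
\text{hard}&0&1/(4N)&1/(2N)&\frac12J_a(\sqrt{uX})&(0,1)&(1,\infty)&
\partial_u-\frac a{2u}\\
\text{soft}&\sqrt{2N}&2^{-1/2}N^{-1/6}&N^{-1/3}&\Ai(X-u)&(-\infty,0)&
(0,\infty)&\partial_u
\end{array}
\]
For scaled points $P=(X,s)$ and $Q=(Y,t)$ let
\begin{equation}\label{1.6}
f_P(u)=\psi(X,u)e^{us},\qquad h_Q(u)=\psi(Y,u)e^{-ut},\qquad
K(P,Q)=\begin{cases}\ \ \int_{U_-}f_Ph_Q\,du,&s\ge t,\\[2pt]
-\int_{U_+}f_Ph_Q\,du,&s<t.\end{cases}
\end{equation}
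Thus $K$ is the extended Bessel or Airy kernel of the unitary theory.

\begin{theorem}
Fix $\beta\in\{1,4\}$, scaled parameters $t_1,\dots,t_m\ge0$, and in the
Laguerre case $a>-1$. Put $P_i=(X_i,t_i)$. As $N\to\infty$ through even values,
\begin{equation}\label{1.7}
\kappa^m\rho_{(m)}(p_1,\dots,p_m)\longrightarrow
\Pf\begin{bmatrix}D(P_i,P_j)&S(P_i,P_j)\\-S(P_j,P_i)&I(P_i,P_j)
\end{bmatrix}_{i,j=1}^m ,
\end{equation}
uniformly on compact sets on which the $P_i$ are distinct (and $X_i>0$ at the
hard edge). The matrix elements are
\begin{equation}\label{1.8}
\begin{gathered}
D(P,Q)=\omega^-_{4/\beta}(f_P,f_Q),\qquad I(P,Q)=\omega^+_\beta(h_P,h_Q),\\
S(P,Q)=K(P,Q)+R_\beta(f_P,h_Q).
\end{gathered}
\end{equation}
The antisymmetric forms $\omega_1^\pm,\omega_4^\pm$ on $U_\pm$ and the rank
one forms $R_1,R_4$ are given by \eqref{3.5}--\eqref{3.9} at the hard edge and
by \eqref{4.4}--\eqref{4.6} at the soft edge. A zero parameter in $h_P$ or
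$h_Q$ is understood as the limit from positive values, taken in the sense of
distributions in $X,Y$. The resulting $S$ is smooth, and $I$ is smooth for
$P\ne Q$.
\end{theorem}

When the $t_i$ take two values this is the main result of \cite{FNH}, subject
to the corrections listed in Section 5.2. The further limits which \cite{FNH}
takes in these formulas (large $a$, large distances) are not reconsidered here.

The proof uses twice the remark that an antisymmetric matrix of rank at most
one is zero. The first use shows that the skew moment matrices for $\beta=1$
and $\beta=4$ are mutually inverse. The second removes the correction term
from a Schur complement. As a result $I$ is the skew product of the initial
state, evaluated on the modes $n\ge N$, and $D$ is the skew product of the
\emph{other} symmetry class, evaluated on the modes $n<N$. Both initial
conditions then reduce to the same Riemann sums, and only the leading
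asymptotics of $\varphi_n$ is needed.

The closest earlier argument is that of Widom \cite{Wi}, who treated the
static ensembles at finite $N$ without skew orthogonal polynomials. He found
the rank one form of $S-K$, and the inverse relation is implicit in Section 4
of his paper, where it comes from a commutator calculation (for $a>0$ in the
Laguerre case). What is added here is a direct proof of that relation, and its
use to obtain all the parameter dependent matrix elements and their limits.

Section 2 contains the algebra, including a proof of the Pfaffian formula. The
hard edge is treated in Section 3 and the soft edge in Section 4, for positive
parameter values. Section 5 completes the proof by including the initial
state, and compares the result with earlier formulas.

\section{The formalism}

The two skew products are
\begin{equation}\label{2.1}
\ip fh_1=\frac12\iint\sgn(x-y)f(x)h(y)\,dx\,dy,\qquad
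\ip fh_4=\frac12\int(fh'-f'h)\,dx .
\end{equation}
Let $\mathcal S$ be the space of series $f=\sum f_n\varphi_n$ with rapidly
decreasing coefficients; we identify $f$ with the vector $(f_n)$. It contains
the test functions $\chi_i$, and $g(x,\cdot\,;\tau)$ for $\tau>0$. On
$\mathcal S$ both products may be evaluated term by term, because the $L^1$
norm of $\varphi_n$ and the $L^2(w)$ norm of $(\varphi_n/\sqrt w)'$ grow at
most polynomially. Put
\[
V=\operatorname{span}(\varphi_0,\dots,\varphi_{N-1}),\qquad
M_\beta=[\ip{\varphi_j}{\varphi_k}_\beta]_{j,k=0}^{N-1}.
\]
The subscript $\beta$ is omitted when it is that of the initial condition.

\subsection{The Pfaffian formula}

This step is known \cite{NF,BR}. We derive it by the generating function
method of \cite{TW}. For $p=(x,\tau)$ and $q=(y,\tau')$ define
\[
f_p=\sum_{n<N}e^{\gamma_n\tau}\varphi_n(x)\varphi_n,\qquad
b_p=g(x,\cdot\,;\tau),\qquad B_p=(\ip{\varphi_j}{b_p})_{j<N},
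\]
and let $G(p,q)=g(x,y;\tau'-\tau)$ if $\tau<\tau'$ and $G(p,q)=0$ otherwise.
At $\tau=0$, $b_p$ is the unit mass at $x$. The skew product of the unit
masses at $x$ and $y$ is $\frac12\sgn(x-y)$ for $\beta=1$ and is taken to be
$0$ for $\beta=4$.

De Bruijn's formulas \cite{dB} state that, with integration over ordered
variables and $j,l=0,\dots,N-1$,
\[
\int\det[\xi_j(x_k)]\,d^Nx=\Pf[-2\ip{\xi_j}{\xi_l}_1],\qquad
\int\det[\xi_j(x_k)\ \ \xi_j'(x_k)]\,d^{N/2}x=\Pf[2\ip{\xi_j}{\xi_l}_4].
\]
For $\xi_j=\varphi_j$ the integrands are nonzero multiples of \eqref{1.4}, so
$M_1$ and $M_4$ are invertible.

Order the points so that $\tau_1\le\dots\le\tau_m$, and write $g_\tau$ for the
operator with kernel $g(\cdot,\cdot\,;\tau)$. Starting from the last parameter
value, integrate out each transition \eqref{1.3} by Andr\'eief's identity
$\int\det[g(x_j,y_k;\tau)]\det[\xi_j(y_k)]\,d^Ny=\det[(g_\tau\xi_j)(x_k)]$,
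and then apply de Bruijn's formula. This gives
\begin{equation}\label{2.2}
\begin{gathered}
\mathbb E\prod_{i,k}\bigl(1+z_i\chi_i(\lambda_k(\tau_i))\bigr)
=\frac{\Pf[\ip{\xi_j}{\xi_l}]}{\Pf M},\\
\xi_j=e^{\gamma_j\tau_m}g_{\tau_1}(1+z_1\chi_1)g_{\tau_2-\tau_1}\cdots
g_{\tau_m-\tau_{m-1}}(1+z_m\chi_m)\varphi_j .
\end{gathered}
\end{equation}
The coefficient of $z_{i_1}\cdots z_{i_r}$ in $\xi_j$, for $i_1<\dots<i_r$, is
the integral against $\chi_{i_1}(x_{i_1})\cdots\chi_{i_r}(x_{i_r})$ of
\[
b_{p_{i_1}}\,G(p_{i_1},p_{i_2})\cdots G(p_{i_{r-1}},p_{i_r})\,(f_{p_{i_r}})_j .
\]
(If two of the parameters are equal both vanish, since the supports are
disjoint.) By \eqref{1.5}, $\rho_{(m)}$ is therefore the coefficient of
$z_1\cdots z_m$ in the ratio of Pfaffians in \eqref{2.2} after the replacement
\[
\xi_j\mapsto\varphi_j+\sum_{i,k}b_{p_i}C_{ik}(f_{p_k})_j,\qquad
C=Z+ZGZ+\dots=(Z^{-1}-G)^{-1}.
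\]
Here $Z=\operatorname{diag}(z_i)$, and $G=[G(p_i,p_k)]$ is strictly upper
triangular.

Let $W$ be the matrix with columns
$f_{p_1},\dots,f_{p_m},B_{p_1},\dots,B_{p_m}$, and let
$F=[\ip{b_{p_i}}{b_{p_k}}]$. The new matrix of skew products is
$M+W\Theta^{-1}W^T$, where
\[
\Theta^{-1}=\begin{pmatrix}C^TFC&-C^T\\C&0\end{pmatrix},\qquad
\Theta=\begin{pmatrix}0&Z^{-1}-G\\-(Z^{-1}-G)^T&F\end{pmatrix}.
\]
Now
\[
\frac{\Pf(M+W\Theta^{-1}W^T)}{\Pf M}=\frac{\Pf(\Theta+W^TM^{-1}W)}{\Pf\Theta},
\]
because both sides are polynomials in $W$ which equal $1$ at $W=0$, and their
squares agree by $\det(1+AA')=\det(1+A'A)$. With the indices ordered as
$1,m+1,2,m+2,\dots$ we have $\Pf\Theta=1/(z_1\cdots z_m)$. The required
coefficient is thus obtained by deleting $Z^{-1}$ from the numerator. Hence
$\rho_{(m)}$ is a Pfaffian of the form \eqref{1.7}, with elements
\begin{equation}\label{2.3}
\begin{gathered}
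D_N(p,q)=f_p^TM^{-1}f_q,\qquad S_N(p,q)=f_p^TM^{-1}B_q-G(p,q),\\
I_N(p,q)=\ip{b_p}{b_q}+B_p^TM^{-1}B_q .
\end{gathered}
\end{equation}

\subsection{Inter-relationship between $\beta=1$ and $\beta=4$}

Let $V_0$ consist of the polynomials of degree at most $N-2$, multiplied by
$\sqrt w$ in the Gaussian case and by $x\sqrt w$ in the Laguerre case. This is
a hyperplane in $V$. If $f\in V_0$ then $f'\in V$, and both $f$ and
$f\varphi_j$ vanish at the ends of the domain. Consequently
\begin{equation}\label{2.4}
\ip{\varphi_j}f_4=\int\varphi_jf'\,dx,\qquad
\ip{\varphi_j}{f'}_1=\int\varphi_jf\,dx\qquad(f\in V_0,\ j\ge0).
\end{equation}

For $j<N$ these say that $M_4f=f'$ and $M_1f'=f$. So the antisymmetric matrix
$M_1-M_4^{-1}$ annihilates the hyperplane $M_4V_0$. Its rank is even and at
most one, whence
\begin{equation}\label{2.5}
M_1M_4=1 .
\end{equation}

For $j\ge N$ both sides in \eqref{2.4} vanish. So for either $\beta$, the
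vectors $B(h)=(\ip{\varphi_j}h)_{j<N}$ with $h\in\mathcal S$, $h\perp V$, are
orthogonal to a fixed hyperplane. They lie on one line, and by antisymmetry
\begin{equation}\label{2.6}
B(h)^TM^{-1}B(\tilde h)=0\qquad(h,\tilde h\perp V).
\end{equation}

Suppose $b_p,b_q\in\mathcal S$, and split $b_p=v_p+h_p$ with $v_p\in V$ and
$h_p\perp V$, and likewise $b_q$. Then $B_p=Mv_p+B(h_p)$, and
\begin{align*}
\ip{b_p}{b_q}&=v_p^TMv_q+v_p^TB(h_q)-B(h_p)^Tv_q+\ip{h_p}{h_q},\\
B_p^TM^{-1}B_q&=-v_p^TMv_q-v_p^TB(h_q)+B(h_p)^Tv_q ,
\end{align*}
where \eqref{2.6} was used in the second line. With \eqref{2.5}, the elements
\eqref{2.3} become
\begin{equation}\label{2.7}
D_N=\ip{f_p}{f_q}_{4/\beta},\qquad I_N=\ip{h_p}{h_q}_\beta,\qquad
S_N=K_N-\ip{M_{4/\beta}f_p}{h_q}_\beta .
\end{equation}
Here $K_N=f_p^Tv_q-G(p,q)$. It is the sum of
$e^{\gamma_n(\tau-\tau')}\varphi_n(x)\varphi_n(y)$ over $n<N$ if
$\tau\ge\tau'$, and minus the sum over $n\ge N$ if $\tau<\tau'$. Note that the
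formula for $D_N$ needs no assumption on $b_p,b_q$, and that for $S_N$ needs
only $b_q\in\mathcal S$.

\subsection{Evaluation of the skew products}

The product $\ip\cdot\cdot_4$ can be read off from the differentiation formula
for the polynomials, and \eqref{2.5} then determines $\ip\cdot\cdot_1$. We do
this through a tridiagonal form, a device also used in \cite{AFNM}. Let $T$ be
the antisymmetric tridiagonal $N\times N$ matrix with $T_{j,j+1}=1$. Direct
multiplication shows that the only nonzero entries of $T^{-1}$ above the
diagonal are $(T^{-1})_{jk}=-1$, for $j$ even and $k$ odd.

For each ensemble we will write down an infinite upper bidiagonal matrix $L$,
with entries of polynomial growth, whose $N\times N$ corner satisfies
\begin{equation}\label{2.8}
LM_4L^T=T\qquad\text{for every even }N .
\end{equation}
Then $M_1=L^TT^{-1}L$ for every even $N$, and so on all of $\mathcal S$
\begin{equation}\label{2.9}
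\ip fh_1=-\sum_{\substack{j<k\\ j\text{ even},\ k\text{ odd}}}
\bigl((Lf)_j(Lh)_k-(Lh)_j(Lf)_k\bigr).
\end{equation}

Let $\ev(f)$ and $\od(f)$ be the sums of $(Lf)_n$ over even and odd $n$. If
$f\in V$ and $h\perp V$, then $Lf$ is supported on $n\le N-1$ and $Lh$ on
$n\ge N-1$, so $\ip fh_1=-\ev(f)\od(h)$. Since $LM_4=T(L^T)^{-1}$, the sum
$\ev(M_4f)$ telescopes to
\[
\ell(f):=\ev(M_4f)=\bigl((L^T)^{-1}f\bigr)_{N-1}.
\]
In both ensembles it will be seen that $\ip fh_4=\ell(f)\tilde\ell(h)$ for an
explicit $\tilde\ell$. As $\ell(M_1f)=\ev(f)$ by \eqref{2.5}, we conclude that
\begin{equation}\label{2.10}
S_N-K_N=\ell(f_p)\,\od(h_q)\quad(\beta=1),\qquad
S_N-K_N=-\ev(f_p)\,\tilde\ell(h_q)\quad(\beta=4).
\end{equation}

\subsection{Reduction to Riemann sums}

At each edge there are nodes $u_n$ with spacing $\delta\to0$ such that
$\gamma_n\tau=u_nt$. In the limit the nodes with $n<N$ fill $U_-$, and the
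others fill $U_+$. Put
\[
\psi_N(X,u_n)=(\kappa/\delta)^{1/2}\varphi_n(x_0+\kappa X),
\]
and identify a function $f$ on the nodes with the vector
$(\delta^{1/2}f(u_n))$. Then $\kappa^{1/2}f_p$ is $\psi_N(X,u)e^{us}$
restricted to $n<N$, and $\kappa^{1/2}h_q$ is $\psi_N(Y,u)e^{-ut}$ restricted
to $n\ge N$.

The factor $\kappa^m$ in \eqref{1.7} is absorbed by rescaling $(D_N,S_N,I_N)$
to $(\kappa^2D_N,\kappa S_N,I_N)$ for $\beta=1$, and to
$(D_N,\kappa S_N,\kappa^2I_N)$ for $\beta=4$. By \eqref{2.7} the limit will
then have the form \eqref{1.8}. The forms $\omega_4^\pm$, $\omega_1^\pm$ and
$R_\beta$ are the limits of $\kappa\ip\cdot\cdot_4$,
$\kappa^{-1}\ip\cdot\cdot_1$ and \eqref{2.10} on the vectors just described.

These sums involve $\psi_N$ and a difference quotient
$\Lambda_Nf(u_n)=\delta^{-1}(c_nf(u_{n+1})-f(u_n))$, with constants $c_n$
specified below. We will check the following two properties, locally uniformly
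in $X$ and also for all $X$-derivatives.
\begin{itemize}
\item[(A)] If $u_n\to u$ (with $u>0$ at the hard edge), then $\psi_N\to\psi$
and $\Lambda_N\psi_N\to\Lambda\psi$.
\item[(B)] $|\psi_N|+|\Lambda_N\psi_N|\le C(1+|u_n|)^C\mu(u_n)$ with $C$
independent of $n,N$. Here $\mu(u)=\min(1,u)^{a/2}$ at the hard edge and
$\mu(u)=\min(1,e^u)$ at the soft edge.
\end{itemize}

The $X$-derivatives of $\psi_N$ need no separate estimate. At both edges
\begin{equation}\label{2.11}
\mathcal H_N\psi_N=u_n\psi_N,\qquad
\mathcal H_N=-\partial_X\,\sigma(X)\,\partial_X+v_N(X),
\end{equation}
where $\sigma>0$ is smooth, and $v_N$ and its derivatives are locally bounded
uniformly in $N$. On a compact interval the mean value theorem bounds
$\partial_X\psi_N$ at one point by $C\sup|\psi_N|$. Integrating and then
differentiating \eqref{2.11} gives
$\sup|\partial_X^k\psi_N|\le C_k(1+|u_n|)^k\sup|\psi_N|$. So (B) passes to the
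derivatives, and (A) does too by the Arzel\`a--Ascoli theorem.

Finally, the identity
\[
\Lambda_N(fe^{ut})=e^{ut}\bigl(e^{\delta t}\Lambda_Nf
+\delta^{-1}(e^{\delta t}-1)f\bigr)
\]
transfers (A) and (B) to $\psi_Ne^{\pm ut}$, with the factor $e^{\pm ut}$ in
the bound. Regard each sum below as the integral of a step function. At
$u=-\infty$ it is dominated because of $\mu$, and at $u=+\infty$ because of the
factor $e^{-ut}$ in $h_q$, provided $t>0$. (In $K_N$ this factor is
$e^{-u(t-s)}$ with $s<t$.) At the hard edge the bound near $u=0$ will be
$u^{a/2}$ or $u^a$, and both are integrable. Dominated convergence therefore
applies, and in particular $\kappa K_N\to K$.

\section{The Laguerre ensemble}

\subsection{The finite system}

From $(L_k^a)'=-\sum_{j<k}L_j^a$ we have
\begin{equation}\label{3.1}
\ip{\varphi_j}{\varphi_k}_4=-\frac{r_j}{2r_k}\qquad(j<k).
\end{equation}
After division by $r_jr_k$, the entries of $M_4$ above the diagonal depend
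only on the column. Subtracting from each row the next one, and then from each
column the next one, leaves a tridiagonal matrix with superdiagonal entries
$-1/(2r_{j+1}^2)$. By the duplication formula, the numbers
\[
\alpha_n=2^{a/2}\,\Gamma\bigl(\tfrac{n+a+2}2\bigr)\big/
\Gamma\bigl(\tfrac{n+2}2\bigr)
\]
satisfy $\alpha_n\alpha_{n+1}=r_{n+1}^2$. Thus \eqref{2.8} and the
factorization $\ip fh_4=\ell(f)\tilde\ell(h)$ hold with
\begin{equation}\label{3.2}
\begin{gathered}
(Lf)_n=\sqrt2\,(-1)^n\alpha_n\Bigl(\frac{f_n}{r_n}-\frac{f_{n+1}}{r_{n+1}}\Bigr),\\
\ell(f)=-\frac1{\sqrt2\,\alpha_{N-1}}\sum_{n<N}r_nf_n,\qquad
\tilde\ell(h)=\frac{\alpha_{N-1}}{\sqrt2}\sum_{n\ge N}\frac{h_n}{r_n}.
\end{gathered}
\end{equation}
By Stirling's formula $\alpha_n\sim r_n\sim n^{a/2}$.

\subsection{The thermodynamic limit}

Take $\delta=1/N$, $u_n=(n+\frac{a+1}2)\delta$ and $c_n=r_n/r_{n+1}$. Then
$\psi_N=\frac12\varphi_n(X/4N)$, and Laguerre's equation is \eqref{2.11} with
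$\sigma=4X$ and $v_N=a^2/X+X/(16N^2)$.

We use two classical facts \cite[Theorems 8.1.3 and 7.6.4]{Sz}. For fixed
$a>-1$,
\begin{equation}\label{3.3}
\varphi_n(z/n)\to J_a(2\sqrt z),\qquad
|\varphi_n(x)|\le C\min\bigl(1,(n+1)x\bigr)^{a/2}\quad(0<x\le1),
\end{equation}
the limit being locally uniform in $z>0$. These give (A) and (B) for $\psi_N$.
The identity $xL_n^{a+1}=(n+a+1)L_n^a-(n+1)L_{n+1}^a$ reads
\begin{equation}\label{3.4}
\Lambda_N\psi_N=-\frac12\Bigl(\frac X{(n+a+1)\delta}\Bigr)^{1/2}
\psi_N\big|_{a\mapsto a+1}.
\end{equation}
Since $\Lambda\psi=-\frac14(X/u)^{1/2}J_{a+1}(\sqrt{uX})$, applying
\eqref{3.3} with $a+1$ gives (A) and (B) for $\Lambda_N\psi_N$.

In what follows $f,\tilde f$ stand for functions $f_P$, and $h,\tilde h$ for
functions $h_Q$ with positive parameter. Inside sums they stand for the
corresponding vectors of Section 2.4.

\subsubsection*{Asymptotics of $\ip\cdot\cdot_4$}

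The ratio $r_j/r_k$ is asymptotic to $(u_j/u_k)^{a/2}$, and is bounded by a
constant multiple of it. Since $\kappa=\delta/4$, formula \eqref{3.1} gives
\begin{equation}\label{3.5}
\omega_4^\pm(f,\tilde f)=\frac18\iint_{U_\pm^2}\sgn(u-v)
\Bigl(\frac{\min(u,v)}{\max(u,v)}\Bigr)^{a/2}f(u)\tilde f(v)\,du\,dv ,
\end{equation}
with $h,\tilde h$ in place of $f,\tilde f$ on $U_+$. On $U_-$ the summand is
dominated by $C\min(u_j,u_k)^a$.

\subsubsection*{Asymptotics of $\ip\cdot\cdot_1$}

By \eqref{3.2}, for $n<N-1$,
\[
(Lf)_n=-\sqrt2\,(-1)^n\frac{\alpha_n}{r_n}\,\delta^{3/2}\Lambda_Nf(u_n),
\]
and the same holds for $h$ when $n\ge N$. At the remaining index, which is odd,
\[
\delta^{-1/2}(Lf)_{N-1}\to-\sqrt2f(1),\qquad
\delta^{-1/2}(Lh)_{N-1}\to\sqrt2\,h(1).
\]
Substitute these in \eqref{2.9}, noting that nodes of one parity have spacing
$2\delta$. For $h,\tilde h$ the index $N-1$ does not contribute, since no even
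index in the support precedes it. We obtain
\begin{align}
\omega_1^+(h,\tilde h)&=2\iint_{U_+^2}\sgn(v-u)\,\Lambda h(u)\,
\Lambda\tilde h(v)\,du\,dv,\label{3.6}\\
\omega_1^-(f,\tilde f)&=2\iint_{U_-^2}\sgn(v-u)\,\Lambda f(u)\,
\Lambda\tilde f(v)\,du\,dv\notag\\
&\qquad+4f(1)\int_0^1\Lambda\tilde f\,du-4\tilde f(1)\int_0^1\Lambda f\,du .
\label{3.7}
\end{align}

\subsubsection*{Asymptotics of $S_N-K_N$}

The same substitution shows that $\sqrt{2/\delta}\,\ev(f)\to-\int_0^1\Lambda f$
and $\sqrt{2/\delta}\,\od(h)\to2h(1)+\int_1^\infty\Lambda h$. From
\eqref{3.2}, $\sqrt{2\delta}\,\ell(f)\to-\int_0^1u^{a/2}f$ and
$\sqrt{2\delta}\,\tilde\ell(h)\to\int_1^\infty u^{-a/2}h$. So \eqref{2.10} gives
\begin{align}
R_1(f,h)&=-\frac12\int_0^1u^{a/2}f\,du\
\Bigl(2h(1)+\int_1^\infty\Lambda h\,du\Bigr),\label{3.8}\\
R_4(f,h)&=\frac12\int_0^1\Lambda f\,du\int_1^\infty u^{-a/2}h\,du .\label{3.9}
\end{align}
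This proves the theorem at the hard edge, for both initial conditions, when
all $t_i>0$.

\section{The Gaussian ensemble}

\subsection{The finite system}

Since $\varphi_n'=\sqrt{n/2}\,\varphi_{n-1}-\sqrt{(n+1)/2}\,\varphi_{n+1}$, the
matrix $M_4$ is already tridiagonal, with
$\ip{\varphi_n}{\varphi_{n+1}}_4=\sqrt{(n+1)/2}$. Now let
$\alpha_n=\bigl(\Gamma(\frac{n+1}2)/\Gamma(\frac{n+2}2)\bigr)^{1/2}$, so that
$\alpha_n\alpha_{n+1}=\sqrt{2/(n+1)}$ and $\alpha_n\sim(2/n)^{1/4}$. The
requirements of Section 2.3 are met by
\begin{equation}\label{4.1}
(Lf)_n=\alpha_nf_n,\qquad \ell(f)=f_{N-1}/\alpha_{N-1},\qquad
\tilde\ell(h)=h_N/\alpha_N .
\end{equation}

\subsection{The thermodynamic limit}

Adding a constant to all the $\gamma_n$ does not change \eqref{1.3}, so we use
$\gamma_n=n+\frac12-N$. Take $\delta=N^{-1/3}$, $u_n=\gamma_n\delta$ and
$c_n=1$. Hermite's equation is \eqref{2.11} with $\sigma=1$ and
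$v_N=X+\delta^2X^2/4$.

Put $\theta_n=\sqrt{N/(n+1)}$. This tends to $1$ when $u_n$ stays bounded, and
$\theta_n^{\pm1}\le C(1+|u_n|)$ for all $n$. (For the upper sign, note that
$n+1\le N/2$ forces $|u_n|\ge N^{2/3}/2$.)

Here the two classical facts are \cite[Theorem 8.22.9 and \S8.91]{Sz}
\begin{equation}\label{4.2}
n^{1/12}\varphi_n\Bigl(\sqrt{2n+1}+\frac z{\sqrt2\,n^{1/6}}\Bigr)
\to2^{1/4}\Ai(z),\qquad \sup_x|\varphi_n(x)|\le C(n+1)^{-1/12},
\end{equation}
the limit being uniform for bounded $z$. The first gives (A) for $\psi_N$, and
the second gives $|\psi_N|\le C\theta_n^{1/6}$. On $X\ge u_n+1$ we have
$v_N-u_n\ge1$, and $\psi_N\to0$ as $X\to\infty$. Comparison with $e^{-X}$ by
the maximum principle therefore shows
\[
|\psi_N(X,u_n)|\le C\theta_n^{1/6}\min(1,e^{u_n+1-X}),
\]
which is (B) for $\psi_N$. The identity
$\sqrt{2n+2}\,\varphi_{n+1}=x\varphi_n-\varphi_n'$ reads
\begin{equation}\label{4.3}
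\Lambda_N\psi_N=-\theta_n\,\partial_X\psi_N
+\Bigl(\frac{\theta_n-1}\delta+\frac{\delta\theta_nX}2\Bigr)\psi_N .
\end{equation}
Since $|\theta_n-1|/\delta\le\delta\theta_n(1+|u_n|)$ and
$\Lambda\psi=-\partial_X\psi$, (A) and (B) follow for $\Lambda_N\psi_N$.

\subsubsection*{Asymptotics of $\ip\cdot\cdot_4$ and $\ip\cdot\cdot_1$}

For two vectors supported on the same side of $N$,
\[
\kappa\ip f{\tilde f}_4=\sum_n\frac\delta{2\theta_n}
\bigl(f\,\Lambda_N\tilde f-\tilde f\,\Lambda_Nf\bigr)(u_n),
\]
where the sum is over $n<N-1$ or over $n\ge N$. Hence
\begin{equation}\label{4.4}
\omega_4^\pm(f,\tilde f)=\frac12\int_{U_\pm}(f\tilde f'-f'\tilde f)\,du .
\end{equation}
In \eqref{2.9}, the factor $\alpha_j\alpha_k/(2\kappa\delta)$ tends to $1$ and
is at most $C(\theta_j\theta_k)^{1/2}$. Nodes of one parity have spacing
$2\delta$, so
\begin{equation}\label{4.5}
\omega_1^\pm(f,\tilde f)=\frac12\iint_{U_\pm^2}\sgn(u-v)f(u)\tilde f(v)\,du\,dv .
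\end{equation}
The limiting forms are thus the original products \eqref{2.1}, restricted to a
half line in the variable $u$.

\subsubsection*{Asymptotics of $S_N-K_N$}

The ratios $\alpha_n/\alpha_{N-1}$ and $\alpha_n/\alpha_N$ tend to $1$ and are
at most $C\theta_n^{1/2}$. So \eqref{2.10} and \eqref{4.1} give
\begin{equation}\label{4.6}
R_1(f,h)=\frac12f(0)\int_0^\infty h\,du,\qquad
R_4(f,h)=-\frac12h(0)\int_{-\infty}^0f\,du .
\end{equation}
This proves the theorem at the soft edge when all $t_i>0$.

\section{Discussion}

\subsection{Inclusion of the initial state}

Let $D_N,S_N,I_N$ now denote the rescaled elements, as functions of $P=(X,s)$
and $Q=(Y,t)$. Positivity of a parameter was used only for the vectors $h$. We
have therefore proved locally uniform convergence, with all derivatives in $X$
and $Y$, of $D_N$ for $s,t\ge0$, of $S_N$ for $s\ge0$ and $t>0$, and of $I_N$
for $s,t>0$.

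In the remaining cases, first integrate each variable with zero parameter
against a test function $\chi$. This replaces the unit mass $b_p$ by an
element of $\mathcal S$, so \eqref{2.7} and \eqref{2.10} apply. By
\eqref{2.11}, for $u_n\ge1$ and every $k$,
\[
\int\chi\,\psi_N\,dX=u_n^{-k}\int\psi_N\,\mathcal H_N^k\chi\,dX .
\]
By (B) this decays faster than any power of $u_n$, uniformly in $N$. By
\eqref{3.4} and \eqref{4.3} so does $\int\chi\,\Lambda_N\psi_N\,dX$. This decay
takes over the role of $e^{-ut}$ in Sections 3 and 4. So the integrated
elements converge to \eqref{1.8} with $\int\chi\psi\,dX$ in place of $h$. The
same bounds show that these expressions are the limits from positive parameter
values.

To obtain locally uniform convergence, let $p=(x,0)$. By \eqref{2.1}, for
$\beta=4$ we have $B_p=-\partial_xf_p$ and $\ip{b_p}{b_q}=\partial_xG(p,q)$.
For $\beta=1$ we have $\partial_xB_p=-f_p$ and, if $q\ne p$,
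$\partial_x\ip{b_p}{b_q}=G(p,q)$. Substitution in \eqref{2.3} gives, for
$P=(X,0)$,
\begin{align}
S_N(Q,P)&=\partial_XD_N(P,Q),&I_N(P,Q)&=-\partial_XS_N(P,Q)&&(\beta=4),
\label{5.1}\\
\partial_XS_N(Q,P)&=D_N(P,Q),&\partial_XI_N(P,Q)&=-S_N(P,Q)&&(\beta=1),
\label{5.2}
\end{align}
where $Q\ne P$ in the relations for $I_N$.

For $\beta=4$, \eqref{5.1} gives the convergence first of $S_N$ and then of
$I_N$. For $\beta=1$, a sequence of functions converges locally uniformly if
their derivatives do and their integrals against one $\chi$ with $\int\chi=1$
converge. So \eqref{5.2} settles $S_N(Q,P)$, and also $I_N(P,Q)$ for $t>0$.
When $s=t=0$, \eqref{2.3} and antisymmetry give
\[
I_N(P,Q)=\frac12\sgn(X-Y)-\int_Y^XS_N\bigl((X',0),Q\bigr)\,dX',
\]
which converges as well. The derivatives converge in each case, so the limits
have the stated smoothness. This completes the proof of the theorem. \qed

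For reference, at $s=t=0$ the differentiation formulas for $z^{\pm a}J_a(z)$
and the integral $\int_{-\infty}^\infty\Ai=1$ reduce the rank one terms
$R_\beta(f_P,h_Q)$ to
\begin{align*}
R_1^{\rm hard}&=\frac{J_{a+1}(\sqrt X)}{4\sqrt X}\int_{\sqrt Y}^\infty J_{a-1}(z)\,dz,&
R_4^{\rm hard}&=-\frac{J_{a-1}(\sqrt Y)}{4\sqrt Y}\int_0^{\sqrt X}J_{a+1}(z)\,dz,\\
R_1^{\rm soft}&=\frac12\Ai(X)\Bigl(1-\int_Y^\infty\Ai(z)\,dz\Bigr),&
R_4^{\rm soft}&=-\frac12\Ai(Y)\int_X^\infty\Ai(z)\,dz .
\end{align*}

\subsection{Connection with earlier formulas}

We compare with the arXiv version of \cite{FNH}. With $P=(X,t_X)$ and
$Q=(Y,t_Y)$, the elements of the quaternion determinant used there correspond
to ours by
\[
S^{\rm FNH}=S(Q,P),\qquad D^{\rm FNH}=-\tfrac12D(P,Q),\qquad
\tilde I^{\rm FNH}=2I(P,Q),
\]
where the first is written $\tilde S$ when $t_X>t_Y$.

Apart from evident misprints, the formulas there for $S$, $\tilde S$ and $D$ in
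all four cases, and for $\tilde I_1^{\rm soft}$, agree with \eqref{1.8}. At the
hard edge with $\beta=4$ they are written with $\partial_u+a/(2u)$ in place of
$\Lambda$. For $a>0$ an integration by parts converts them to \eqref{3.7} and
\eqref{3.9}, and the latter remain valid for $-1<a\le0$.

Three elements need correction.
\begin{itemize}
\item $\tilde I_1^{\rm hard}$ should be $2\omega_1^+(h_P,h_Q)$, with
$\omega_1^+$ as in \eqref{3.6}. Up to a constant factor this is the
corresponding special case of \cite[(2.19)]{KT}.
\item The prefactor of $\tilde I_4^{\rm hard}$ should be $1/16$ rather than
$1/4$.
\item The integral in $\tilde I_4^{\rm soft}$ should run over the negative
half line.
\end{itemize}
Also, the integrand in the static term $R_1^{\rm hard}$ is $J_{a-1}$, as in
\cite{FR}, rather than $J_{a+1}$.

\end{document}
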